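\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\irr}{irr_{\mathsf{Comp}}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\IO}{\mathsf{IO}}
\newcommand{\PO}{\mathsf{PO}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\es}{\varnothing}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\title{\bf How irrational can a shortlist be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker (DM) removes from each menu the items that are dominated according to a fixed partial order, and picks her favorite among the rest. I ask how large her compromise-based degree of irrationality, in the sense of Petralia (2026), can be when all menus of $n$ items are observed. The maximum is $n-g(n)$, where the gap $g(n)$ is unbounded but grows very slowly, at a rate set by the form of dominance. The gap is $3\log_3 n+O(1)$ for semiorders, which describe limited willpower, and exactly $\lceil\log_2(n+1)\rceil$ for interval orders. For Pareto dominance it has order $\log n$ with two attributes, and it is asymptotic to $\log_{d-1}\log_2 n$ with a fixed number $d\geq3$ of attributes. For arbitrary partial orders it is within one of the iterated logarithm $\log^*n$. The gap is bounded if dominance is only acyclic, or if the DM screens with two semiorders in succession.
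\end{abstract}

\section*{Introduction}

A person on a diet ranks snacks by how healthy they are, but cannot bring herself to take one when something far more tempting is on the table. A buyer has a favorite product, but will not pick it if another is better in every advertised attribute. In both cases one judgment vetoes some options, and another decides among those that remain. Such \emph{shortlist} procedures (Manzini and Mariotti, 2007) are a standard description of a DM who holds conflicting criteria.

Petralia (2026) proposes to measure this kind of conflict from data. His \emph{compromise-based degree of irrationality} is the least number of top items of a ranking that the DM must be allowed to demote in order to explain her picks. On $n$ items it ranges from $0$ to $n-1$. He illustrates the value $1$ with three-item instances of temptation and of the decoy effect, and he proves that almost all choices attain the value $n-1$ as $n$ grows. This leaves open where a DM who follows a simple two-criteria procedure lies on the scale when there are many items. She can be very close to the top.

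\begin{example}[Limited willpower]\label{ex:will}
Snacks are numbered $1,\dots,n$. Higher numbers are healthier and less tempting. From a menu $A$ the DM takes the largest number $y$ such that $y<3\min A$. For instance, she takes $9$ from $\{4,9\}$ and $4$ from $\{2,4,9\}$. Her degree of irrationality is $18$ when $n=26$, and $711$ when $n=728$.
\end{example}

I show that this DM is, up to an additive constant, the most irrational one with a fixed stock of willpower. More generally, for a class of dominance relations, write the largest degree of irrationality of a shortlist choice as $n-g(n)$. The results are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Dominance relation & Gap $g(n)$ & \\
\hline
semiorder & $3\log_3n+O(1)$ & Theorem \ref{th:so}\\
interval order & $\lceil\log_2(n+1)\rceil$ & Theorem \ref{th:io}\\
Pareto, two attributes & $\Theta(\log n)$ & Theorem \ref{th:dim}\\
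Pareto, fixed $d\geq3$ attributes & $(1+o(1))\log_{d-1}\log_2n$ & Theorem \ref{th:dim}\\
partial order & within $1$ of $\log^*n$ & Theorem \ref{th:po}\\
acyclic relation ($n\geq2$) & $2$ & Theorem \ref{th:other}\\
\hline
\end{tabular}
\end{center}

The contribution is twofold. For the measurement of rationality, the table shows that a nearly maximal score does not indicate erratic behavior, since a one-line rule produces it. For the theory of two-stage choice, it gives Ramsey-type laws. The gap is the number of items among which the DM is guaranteed never to reverse herself, whatever else is offered. Transitivity of the veto forces this number to grow with $n$, and its growth rate distinguishes the classical families of orders.

Section \ref{s:prel} fixes notation, and Section \ref{s:short} describes the reversals of a shortlist choice. Section \ref{s:main} states the main results, which Section \ref{s:lit} relates to earlier work. Section \ref{s:other} treats two more permissive procedures, and Section \ref{s:concl} concludes. Proofs are in the Appendix.

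\section{Preliminaries}\label{s:prel}

Let $X$ be a set of $n\geq1$ items. A \emph{menu} is a nonempty subset of $X$, and a \emph{choice} $c$ selects an item $c(A)\in A$ from every menu $A$. I write $xy$ for $\{x,y\}$, and so on. All orders are strict. For a relation $P$, the set $\max(A,P)$ consists of the items $y\in A$ such that $zPy$ for no $z\in A$.

A \emph{reversal} is a pair of menus $(A,B)$ such that $c(A)$ and $c(B)$ are distinct members of $A\cap B$. It is well known that a choice has no reversal if and only if it maximizes a linear order.

\begin{definition}[Petralia, 2026]
Let $\succ$ be the linear order $x_1\succ\dots\succ x_n$. For $0\leq i\leq n-1$, its $i$-th \emph{compromise} $\succ_i$ ranks the items as $x_{i+1},\dots,x_n,x_i,\dots,x_1$. The \emph{compromise-based degree of irrationality} $\irr(c)$ is the least $j$ for which there is a linear order $\succ$ such that, for every menu $A$, the item $c(A)$ is the best of $A$ under one of $\succ_0,\dots,\succ_j$.
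\end{definition}

\begin{definition}
Two items \emph{clash} if they are the two selections of some reversal. A set is \emph{coherent} if no two of its items clash. For $S\subseteq X$, let $\alpha(S)$ be the largest size of a coherent subset of $S$, and put $\alpha(c)=\alpha(X)$.
\end{definition}

The menus that witness a clash may contain any items of $X$, also when the two items are viewed as members of $S$. The next lemma restates Theorem 1 of Petralia (2026) in the form that I need.

\begin{lemma}\label{l:alpha}
For every choice $c$, $\irr(c)=n-\alpha(c)$.
\end{lemma}

\section{Shortlists and their reversals}\label{s:short}

\begin{definition}
Let $P$ be an acyclic relation and $\rhd$ a linear order on $X$. The \emph{shortlist choice} of $(P,\rhd)$ selects from each menu $A$ the $\rhd$-best item of $\max(A,P)$. I call $\rhd$ the \emph{preference}, and I say that $z$ \emph{dominates} $y$ if $zPy$. The \emph{upper set} of $y$ is $U(y)=\{z:zPy\}$. Items with the same upper set are \emph{twins}.
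\end{definition}

I consider the following classes of dominance relations.
\begin{itemize}
\item $\SO$, the \emph{semiorders} (Luce, 1956): $zPy$ if and only if $v(z)-v(y)>w$, for some $v\colon X\to\mathbb R$ and some constant $w\geq0$.
\item $\IO$, the \emph{interval orders} (Fishburn, 1970): the same, with a threshold $w(y)\geq0$ that may depend on $y$.
\item $\D_d$, the \emph{Pareto orders with $d$ attributes}, that is, the orders of dimension at most $d$ (Dushnik and Miller, 1941): there are linear orders $>_1,\dots,>_d$ such that $zPy$ if and only if $z>_iy$ for all $i$.
\item $\PO$, all \emph{partial orders}, that is, asymmetric and transitive relations.
\end{itemize}
Each class is contained in $\PO$ and is closed under restriction to subsets. Reading $v$ as temptation and $w$ as a stock of willpower, the first two classes give the limited willpower choices of Masatlioglu, Nakajima, and Ozdenoren (2020). The last gives the transitive shortlist choices of Au and Kawai (2011) and Horan (2016).

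\begin{definition}
The \emph{gap} $g_{\C}(n)$ of a class $\C$ is the minimum of $\alpha(c)$ over the shortlist choices on $n$ items with $P\in\C$ and arbitrary preference.
\end{definition}

By Lemma \ref{l:alpha}, the largest degree of irrationality in the class is $n-g_{\C}(n)$. If $P$ is a weak order, the choice maximizes a linear order, so the gap of weak orders is $n$. For partial orders, clashes are witnessed by menus of at most three items.

\begin{lemma}\label{l:clash}
Let $P$ be a partial order and let $y\rhd x$. Then $x$ and $y$ clash if and only if they are $P$-incomparable and some $z\in U(y)\setminus U(x)$ satisfies $x\rhd z$.
\end{lemma}

The item $z$ knocks out $y$, spares $x$, and is not chosen itself. All the extremal examples of Section \ref{s:main} come from one way of supplying such items.

\begin{lemma}\label{l:layers}
Let $P$ be a partial order, and let $X$ be partitioned into layers $L_1,\dots,L_h$. Suppose that the items of $L_j$ are dominated only by items of earlier layers, and that at most $m_j$ of them have the same upper set. Let $\rhd$ prefer later layers to earlier ones and, within a layer, items with more dominators to items with fewer. Then $\alpha(c)\leq m_1+\dots+m_h$.
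\end{lemma}

The two judgments of this DM are opposed: she prefers every item to each of the items that dominate it.

\section{The largest degree of irrationality}\label{s:main}

\subsection{Temptation}

\begin{theorem}\label{th:so}
For every $n\geq1$, $\;3\log_3n-7<g_{\SO}(n)\leq3\log_3n+2$.
\end{theorem}

The upper bound comes from Example \ref{ex:will}. When willpower may vary with the item, the answer is exact.

\begin{theorem}\label{th:io}
For every $n\geq1$, $\;g_{\IO}(n)=\lceil\log_2(n+1)\rceil$.
\end{theorem}

In the examples behind both theorems, the temptation ranking is exactly the opposite of the preference. Since $3\log_3n\approx1.89\log_2n$, a variable stock of willpower almost halves the gap.

\subsection{Transitive dominance}

Let $\tau(0)=1$ and $\tau(k+1)=2^{\tau(k)}$. The \emph{iterated logarithm} $\log^*n$ is the least $k$ with $\tau(k)\geq n$.

\begin{theorem}\label{th:po}
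For every $n\geq1$, $\;\log^*n-1\leq g_{\PO}(n)\leq\log^*n+1$.
\end{theorem}

Thus $\alpha(c)$ tends to infinity with $n$ uniformly over all transitive shortlist choices, but extremely slowly.

\begin{example}
Start with one item, and let each new layer contain one item for every subset of the previous layer. The members of the subset dominate that item, and dominance is extended by transitivity. Five layers contain $1+2+4+16+65536=65559$ items. With the preference of Lemma \ref{l:layers}, any six of them include two that clash. The degree of irrationality is therefore at least $65554$.
\end{example}

\begin{remark}
A partial order has a chain or an antichain of at least $\sqrt n$ items, and a shortlist choice maximizes a linear order on the menus contained in such a set. Coherence is far more demanding, because it must survive the addition of other items to the menu. Theorem \ref{th:po} quantifies the difference.
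\end{remark}

\subsection{Pareto dominance}

With one attribute the choice is rationalizable. The second and the third attribute each change the order of magnitude of the gap.

\begin{theorem}\label{th:dim}
\textup{(i)} For every $n\geq1$, $\;\frac15\log_2n<g_{\D_2}(n)\leq\lceil\log_3n\rceil+1$.

\textup{(ii)} For fixed $d\geq3$, $\;g_{\D_d}(n)=(1+o(1))\log_{d-1}\log_2n$ as $n\to\infty$.
\end{theorem}

Comparing Theorems \ref{th:so}--\ref{th:dim} gives the following.

\begin{corollary}
Fix $d\geq3$. For all sufficiently large $n$,
\[
g_{\SO}(n)>g_{\IO}(n)>g_{\D_2}(n)>g_{\D_3}(n)>\dots>g_{\D_d}(n)>g_{\PO}(n),
\]
and in each of these classes the largest value of $\irr$ is $(1-o(1))n$.
\end{corollary}

Hence the ratio $\irr(c)/(n-1)$ cannot, in the limit, distinguish the worst members of these models from a typical choice, whereas the difference $n-\irr(c)$ can. The difference also yields tests. For example, if a choice has $\irr(c)=n-k$ and $n\geq2^k$, then no temptation function, willpower function and preference generate it.

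\section{Relation with the literature}\label{s:lit}

\subsection{Measures of rationality}

The closest work is Petralia (2026), from which I take the index and Lemma \ref{l:alpha}. His asymptotic theorem concerns the set of all choices. It gives no information about shortlist choices, which form a vanishing fraction of that set (Giarlotta, Petralia, and Watson, 2022). Indeed, by Theorem \ref{th:other} below, none of them has degree $n-1$ when $n\geq2$.

Kalai, Rubinstein, and Spiegler (2002) count the linear orders needed to explain a choice, and evaluate this number on particular procedures such as the second-best rule. The idea of scoring a procedure as the number of items grows is theirs. Here the index is different, and it is maximized over entire models. I am not aware of earlier bounds on $\irr$, or on the size of coherent sets, for these models.

\subsection{Two-stage choice and extremal combinatorics}

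Au and Kawai (2011), Dutta and Horan (2015), Horan (2016), and Masatlioglu, Nakajima, and Ozdenoren (2020) study the characterization and identification of shortlist procedures. Lemma \ref{l:clash} is a version of the arguments on small menus used in this literature. Freer and Nosratabadi (2024) show that, in a large class of two-stage models, an item must be involved in a reversal to be revealed preferred to another. My question is how widely reversals can spread over the items.

The base $3^{1/3}$ in Theorem \ref{th:so} comes from the inequality $m\leq3^{m/3}$ for positive integers. The same inequality, and ternary trees, govern the largest caterpillar guaranteed in a tree (Hoffmann and T\'oth, 2003; Jiang, Jiang, and Jiang, 2021). A semiorder also defines a tree, but its coherent sets need not be caterpillars, and I give a separate argument. The example for Theorem \ref{th:po} is the familiar iterated power set. The proof of Theorem \ref{th:dim} uses the standard device of counting the traces of orthants on a finite set.

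\section{Other screening procedures}\label{s:other}

The gap stops growing if transitivity is dropped. It also stops growing if a second round of screening is added, as in the lexicographic semiorders of Manzini and Mariotti (2012).

\begin{theorem}\label{th:other}
Let $n\geq2$.

\textup{(i)} The largest value of $\irr$ among shortlist choices with acyclic $P$ is $n-2$.

\textup{(ii)} There are semiorders $P_1,P_2$ and a linear order $\rhd$ such that the choice selecting the $\rhd$-best item of $\max(\max(A,P_1),P_2)$ has $\irr\geq n-3$.
\end{theorem}

\section{Concluding remarks}\label{s:concl}

A single transitive veto is compatible with a degree of irrationality close to the maximum, and the remaining distance reflects the structure of the veto. The results describe the worst case on complete data. They do not say how irrational a typical member of each model is. I have determined the leading term of the gap in every class except $\D_2$. There Theorem \ref{th:dim} gives only the order of magnitude, and the leading constant, if it exists, remains open.

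\section*{Appendix: Proofs}

\pf{Lemma \ref{l:alpha}}
The orders $\succ_0,\dots,\succ_j$ agree on $\{x_{j+1},\dots,x_n\}$. If they explain $c$, this set is coherent. Hence $\alpha(c)\geq n-\irr(c)$.

Conversely, let $S$ be coherent with $|S|=\alpha(c)$, and put $j=n-|S|$. On the menus contained in $S$, the choice maximizes a linear order. Extend it to an order $\succ$ on $X$ by placing the other $j$ items on top. If $c(A)=x_i$ with $i\leq j$, then $c(A)$ is the top item of $\succ_{i-1}$. If $c(A)\in S$, coherence gives $c(A)=c(A\cap S)$, which is the $\succ_j$-best item of $A$. Hence $\irr(c)\leq j$. \qed

\pf{Lemma \ref{l:clash}}
An item is never chosen in the presence of one that dominates it, so comparable items do not clash. Let $x,y$ be incomparable. Then $c(xy)=y$, so they clash if and only if $c(A)=x$ for some $A\ni y$. In that case $y\notin\max(A,P)$, and by transitivity some $z\in\max(A,P)$ dominates $y$. We have $z\neq x$ by incomparability. Since $x$ is chosen, $x\rhd z$ and $z\notin U(x)$. Conversely, given such a $z$, the set $\max(xyz,P)$ contains $x$ and not $y$, so $c(xyz)=x$. \qed

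\pf{Lemma \ref{l:layers}}
Let $y\rhd x$ be items of one layer that are not twins. They are incomparable and $|U(y)|\geq|U(x)|$, so there is $z\in U(y)\setminus U(x)$. This item lies in an earlier layer, so $x\rhd z$. By Lemma \ref{l:clash}, $x$ and $y$ clash. A coherent set therefore has at most $m_j$ items in $L_j$. \qed

\medskip
The next proofs share some notation. Let $\C$ be one of $\SO,\IO,\D_d,\PO$. Let $N_{\C}(k)$ be the supremum of the numbers $n$ for which some shortlist choice on $n$ items with $P\in\C$ has $\alpha(c)\leq k$, and put $N_{\C}(0)=0$. This function is nondecreasing, and I omit the subscript when the class is clear.

The \emph{rank} of an item is $r(y)=\alpha(U(y))$, and $X_j=\{y:r(y)<j\}$. A set $S$ is \emph{autonomous} if $U(y)\setminus S$ is the same for all $y\in S$. In particular, a set that contains every dominator of its members is autonomous. Upper sets are of this kind.

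\begin{lemma}\label{l:tools}
Let $c$ be a shortlist choice with $P\in\C$.
\begin{enumerate}
\item[\textup{(a)}] If every item of $S$ dominates every item of $T$, then $\alpha(S\cup T)=\alpha(S)+\alpha(T)$.
\item[\textup{(b)}] Twins do not clash, and at most $\alpha(c)-\alpha(U)$ items have a given upper set $U$.
\item[\textup{(c)}] If $zPy$, then $r(z)<r(y)$. Also, $r(y)<\alpha(c)$ for all $y$.
\item[\textup{(d)}] If $S$ is autonomous, then $|S|\leq N_{\C}(\alpha(S))$.
\end{enumerate}
Moreover, $g_{\C}$ is nondecreasing.
\end{lemma}

\begin{proof}
Part (a) and the first claim of (b) follow from Lemma \ref{l:clash}. The rest of (b) follows by applying (a) to $U$ and the items with upper set $U$. For (c), part (a) gives $\alpha(U(z)\cup\{z\})=r(z)+1$, and this set is contained in $U(y)$ whenever $zPy$.

If $S$ is autonomous and $x,y\in S$, then $U(y)\setminus U(x)\subseteq S$. By Lemma \ref{l:clash}, $x$ and $y$ clash for $c$ if and only if they clash for the shortlist choice of the restrictions of $P$ and $\rhd$ to $S$. This proves (d). Finally, deleting an item that dominates no other leaves an autonomous set $S$ with $\alpha(S)\leq\alpha(c)$. Hence $g_{\C}(n-1)\leq g_{\C}(n)$.
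\end{proof}

\pf{Theorem \ref{th:so}}
(\emph{Upper bound}). On $X=\{1,\dots,n\}$ let $zPy$ if $3z\leq y$, and let larger numbers be preferred. This is a semiorder, with $v=-\ln$ and $w$ slightly below $\ln3$, and $U(y)=\{1,\dots,\lfloor y/3\rfloor\}$. Apply Lemma \ref{l:layers} to the $h=\lfloor\log_3n\rfloor+1$ layers $X\cap[3^{j-1},3^j)$, with $m_1=2$ and $m_j=3$ for $j\geq2$. It gives $\alpha(c)\leq3h-1\leq3\log_3n+2$.

When $n=3^h-1$, the items $1,2$ and the three largest items of each later layer are pairwise comparable or twins. So $\alpha(c)=3h-1$, which gives the values in Example \ref{ex:will}.

(\emph{Lower bound}). Let $P$ be a semiorder and $k=\alpha(c)$. Number the items $1,\dots,n$ by weakly decreasing $v$. Then $U(y)=\{1,\dots,f(y)\}$, where $f$ is nondecreasing and $0\leq f(y)<y$. View $f$ as the parent map of a tree on $\{0,\dots,n\}$ with root $0$.

Put $a(y)=\alpha(\{1,\dots,y\})$, with $a(0)=0$. Then $a(y+1)-a(y)\in\{0,1\}$. The children $y_1<\dots<y_m$ of a node $u$ are consecutive integers, and they are twins with upper set $\{1,\dots,u\}$. By Lemma \ref{l:tools}(a,b),
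\begin{equation}\label{e:child}
a(y_t)\geq a(u)+t\qquad(1\leq t\leq m).
\end{equation}

Let $q=3^{1/3}$ and $\omega(y)=q^{-a(y)}$. For $1\leq y<n$ let $\delta(y)=a(y)\,(\omega(y)-\omega(y+1))\geq0$. For each value $i$, at most one $y$ with $a(y)=i$ has $\delta(y)\neq0$. Hence
\[
\sum_y\delta(y)\leq\sum_{i\geq1}i\,(q^{-i}-q^{-i-1})=\frac1{q-1}.
\]

Fix $j\leq k$ and keep only the nodes with $a(y)\leq j$. They form an initial segment of $\{0,\dots,n\}$, hence a subtree. By \eqref{e:child}, the nodes with $a(y)=j$ are leaves of this subtree. If $u$ has children $y_1,\dots,y_m$ in the subtree, summation by parts gives
\[
\sum_{t=1}^m\omega(y_t)=m\,\omega(y_m)+\sum_{t=1}^{m-1}t\,\bigl(\omega(y_t)-\omega(y_{t+1})\bigr)\leq\omega(u)+\sum_{t=1}^{m-1}\delta(y_t).
\]
The inequality uses \eqref{e:child} and $m\leq q^m$. Adding over the internal nodes, the total weight of the leaves is at most $\omega(0)+1/(q-1)=q/(q-1)$. So at most $q^{j+1}/(q-1)$ nodes have $a(y)=j$. Summing over $j\leq k$,
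\[
n<\frac{q^{k+2}}{(q-1)^2}<q^{k+7},
\]
because $(q-1)^{-2}<6<q^5$. Thus $k>3\log_3n-7$. \qed

\pf{Theorem \ref{th:io}}
(\emph{Upper bound}). On $X=\{1,\dots,n\}$ take the $\lceil\log_2(n+1)\rceil$ layers $L_j=X\cap[2^{j-1},2^j)$, and let larger numbers be preferred. For $y\in L_j$ put $v(y)=-y$ and $w(y)=2^{j-1}-1$. Then $U(y)=\{1,\dots,y-2^{j-1}\}$, and Lemma \ref{l:layers} applies with every $m_j=1$.

(\emph{Lower bound}). I show by induction that $N(k)\leq2^k-1$. Let $\alpha(c)\leq k$, and let $\mathcal U$ be the family of upper sets. In an interval order these sets are nested. For $j<k$, those with $\alpha(U)\leq j$ have at most $2^j-1$ items, by Lemma \ref{l:tools}(d) and the induction hypothesis. So there are at most $2^j$ of them. By Lemma \ref{l:tools}(b),
\[
n\leq\sum_{U\in\mathcal U}(k-\alpha(U))=\sum_{j=0}^{k-1}|\{U\in\mathcal U:\alpha(U)\leq j\}|\leq2^k-1.
\]
Hence $\alpha(c)\geq\lceil\log_2(n+1)\rceil$ for every choice in the class. \qed

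\pf{Theorem \ref{th:po}}
(\emph{Upper bound}). Let $L_1$ be a singleton, and let $L_{j+1}$ contain a new item $y_S$ for each $S\subseteq L_j$. Let $P$ be the transitive closure of the relation in which the members of $S$ dominate $y_S$. Then $U(y_S)\cap L_j=S$, so Lemma \ref{l:layers} applies with every $m_j=1$. Since $|L_j|=\tau(j-1)$, the first $\log^*n+1$ layers contain at least $n$ items. The bound follows because $g_{\PO}$ is nondecreasing.

(\emph{Lower bound}). It suffices to show that $N(k)\leq\tau(k+1)$ for $k\geq1$. Let $\alpha(c)\leq k$, so that $X_0=\es$ and $X_k=X$. By Lemma \ref{l:tools}, the upper set of an item of $X_{j+1}$ is a subset of $X_j$ with at most $N(j)$ items, and it is shared by at most $k$ items. An $M$-element set has at most $(M+1)^s$ subsets of size at most $s$. Hence
\[
|X_{j+1}|+1\leq(k+1)\,(|X_j|+1)^{N(j)}\qquad(0\leq j<k).
\]
Put $Q_j=\prod_{i=1}^j(N(i)+1)$, with $Q_0=1$. Since $1+N(j)Q_{j-1}\leq Q_j$, induction on $j$ gives $|X_{j+1}|+1\leq(k+1)^{Q_j}$. Therefore
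\begin{equation}\label{e:tower}
N(k)+1\leq(k+1)^{Q_{k-1}}.
\end{equation}
In particular, every $N(k)$ is finite and $N(1)\leq1$.

Next consider small $k$. The upper set of an item of rank $1$ is a singleton in $X_1$, so Lemma \ref{l:tools}(b) gives $|X_1|\leq k$ and $|X_2|\leq k+k(k-1)=k^2$. Thus $N(2)\leq4$. For $k=3$, items of rank $2$ have distinct upper sets contained in $X_2$, so $N(3)\leq9+2^9=521$. This settles $k\leq3$.

Let $R_k=(2k+2)Q_k$. Then $R_3\leq8\cdot2\cdot5\cdot522<65536=\tau(4)$. For $k\geq4$ write $Q=Q_{k-1}$. By \eqref{e:tower} and $2k+2\leq2^k$,
\[
Q_k\leq Q(k+1)^Q\leq(2k+2)^Q\leq2^{kQ},\qquad\text{so}\qquad R_k\leq2^{2kQ}=2^{R_{k-1}}.
\]
Hence $N(k)\leq R_k\leq\tau(k+1)$. \qed

\pf{Theorem \ref{th:dim}(i)}
(\emph{Upper bound}). Start with one item. Suppose that $M$ items have been ordered so that the two attributes have no common top segment other than the empty set and the whole set. Add a layer of $2M$ items $p_0,\dots,p_M,q_1,\dots,q_{M-1}$, keeping the order of the old items.
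\begin{itemize}
\item In attribute $1$, place $p_a$ below exactly $a$ old items, and end the ranking with $q_{M-1},\dots,q_1$.
\item In attribute $2$, place $q_a$ below exactly $a$ old items, and end the ranking with $p_M,\dots,p_0$.
\end{itemize}
The attributes rank the new items in opposite ways, and each new item is below all old items in some attribute. So new items dominate nothing. The set $U(p_a)$ consists of the top $a$ old items in attribute $1$, and $U(q_a)$ of the top $a$ old items in attribute $2$. These $2M$ sets are distinct.

The item $p_0$ is first in one attribute and last in the other, so the construction can be repeated. With $h$ layers there are $3^{h-1}$ items, and Lemma \ref{l:layers} gives $\alpha(c)\leq h$. Monotonicity of the gap yields the bound.

(\emph{Lower bound}). The numbers $N(k)=N_{\D_2}(k)$ are finite by Theorem \ref{th:po}. For $j\geq1$ define
\[
b_j=4N(j)+4\sum_{i=1}^{j-1}b_i\,N(j-i).
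\]
The first four steps prove that
\begin{equation}\label{e:rec}
N(k)\leq1+N(k-1)+\sum_{j=1}^{k-1}b_j\,N(k-j)\qquad(k\geq1).
\end{equation}

\emph{Step 1: reduction to the items below one maximal item.} Let $\alpha(c)\leq k$, and let $s$ be the $\rhd$-worst item. By Lemma \ref{l:clash}, $s$ clashes with no item. Let $S$ consist of the items other than $s$ that $s$ does not dominate. Then $\alpha(S)\leq k-1$, and $S$ contains all dominators of its members, so $|S|\leq N(k-1)$. Choose a $P$-maximal item $t$ that equals or dominates $s$, and put $Y=\{y:tPy\}$. Then
\[
n\leq1+N(k-1)+|Y|.
\]

\emph{Step 2: blocks.} A \emph{cap} of a set $V$ is a nonempty $B\subseteq V$ such that every item of $B$ dominates every item of $V\setminus B$. A nonempty $V$ is a cap of itself, and its caps are nested by asymmetry. For $U(y)\neq\es$, let $B(y)$ be the smallest cap of $U(y)$. A cap of $B(y)$ is a cap of $U(y)$, so $B(y)$ has no proper cap. Conversely, a cap of $U(y)$ that has no proper cap equals $B(y)$.

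Since $t$ is maximal, $y\in Y$ if and only if $t\in B(y)$. Hence $Y$ is partitioned into the \emph{blocks} $M_B=\{y:B(y)=B\}$, where $B$ ranges over $\mathcal B=\{B(y):y\in Y\}$. I claim that
\begin{equation}\label{e:block}
U(y)\setminus M_B=B\qquad\text{for all }y\in M_B.
\end{equation}
Indeed, $B$ dominates all of $M_B$, so the two sets are disjoint. If $z\in U(y)\setminus B$, then $B\subseteq U(z)\subseteq U(y)$. So $B$ is a cap of $U(z)$, and $z\in M_B$. This proves \eqref{e:block}.

By \eqref{e:block}, $M_B$ is autonomous, and a maximal item $y_B$ of $M_B$ satisfies $U(y_B)=B$. Lemma \ref{l:tools} gives
\begin{equation}\label{e:size}
1\leq\alpha(B)\leq k-1,\qquad|B|\leq N(\alpha(B)),\qquad|M_B|\leq N(k-\alpha(B)).
\end{equation}

\emph{Step 3: if $y\notin M_B$, then $U(y)\cap M_B$ is a top segment of $M_B$ in one of the attributes.} Assume that the intersection is nonempty. Then $B\subseteq U(y)$, but $B$ is not a cap of $U(y)$. So there are $u\in B$ and $z\in U(y)\setminus B$ such that $u$ does not dominate $z$. Then $z\notin M_B$, and by \eqref{e:block} $z$ dominates no item of $M_B$.

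The item $z$ is above $u$ in some attribute, say the first. Every $x\in M_B$ satisfies $z>_1u>_1x$, and therefore $x>_2z>_2y$. It follows that $U(y)\cap M_B=\{x\in M_B:x>_1y\}$.

\emph{Step 4: counting blocks.} Let $\mathcal B_j=\{B\in\mathcal B:\alpha(B)=j\}$, and let $W_j$ be the union of its members. The items $y_B$ with $B\in\mathcal B_j$ have equal rank, so they are pairwise incomparable. List them in increasing order of attribute $1$, which is decreasing order of attribute $2$. Any item dominates a consecutive part of this list.

Now run through the corresponding sets $B$, starting from $\es$. The set changes at each step, and each item of $W_j$ enters at most once and leaves at most once. Hence $|\mathcal B_j|\leq2|W_j|$.

To bound $|W_j|$, note that an item outside $Y$ lies in $H_1$ or $H_2$, where $H_i=\{t\}\cup\{x:x>_it\}$. For $y\in Y$ we have $U(y)\cap H_1=\{x\in H_1:x>_2y\}$. So the sets $B\cap H_1$ with $B\in\mathcal B_j$ are nested, and by \eqref{e:size} their union has at most $N(j)$ items. The same holds for $H_2$. Thus $|W_j\setminus Y|\leq2N(j)$.

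Next let $M=M_{B'}$ with $B'\in\mathcal B_i$, and suppose that $M$ meets some $B\in\mathcal B_j$. Then $B'\subseteq B$, and $B'$ dominates all of $M\cap B$. By Lemma \ref{l:tools}(a), $1\leq\alpha(M\cap B)\leq j-i$. In particular $i<j$, so $y_B\notin M$.

Since $B$ is an upper set, \eqref{e:block} shows that $M\cap B$ is autonomous. Hence $|M\cap B|\leq N(j-i)$. By Step 3, the sets $M\cap B$ with $B\in\mathcal B_j$ fall into two nested families, so $|M\cap W_j|\leq2N(j-i)$. Altogether,
\[
|\mathcal B_j|\leq4N(j)+4\sum_{i=1}^{j-1}|\mathcal B_i|\,N(j-i).
\]
By induction $|\mathcal B_j|\leq b_j$. Together with Step 1 and \eqref{e:size}, this proves \eqref{e:rec}.

\emph{Step 5: solving the recursion.} Let $F_k=\sum_{j=1}^kN(j)32^{-j}$ and $G_k=\sum_{j=1}^kb_j32^{-j}$, so that $F_0=0$. Suppose that $F_k\leq1/12$. The definition of $b_j$ gives $G_k\leq4F_k+4G_kF_k$, so $G_k\leq1/2$. Then \eqref{e:rec} gives
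\[
F_{k+1}\leq\frac1{31}+\frac{F_k}{32}+G_kF_k\leq\frac1{31}+\frac{17}{384}<\frac1{12}.
\]
Therefore $N(k)\leq32^k/12$ for all $k$, and $\alpha(c)>\frac15\log_2n$. \qed

\pf{Theorem \ref{th:dim}(ii)}
Put $p=d-1\geq2$.

(\emph{Upper bound}). I construct layers of points in $\mathbb R^p$, always avoiding ties in each coordinate. Call a layer \emph{$m$-spread} if it contains disjoint sets $C_1,\dots,C_p$ of size $m$ such that, for all $i\neq l$, every point of $C_i$ is below every point of $C_l$ in coordinate $i$. Let $L_1$ consist of $8$ points near the negative of each unit vector. It is $8$-spread.

Suppose that $L_j$ is $m$-spread, with $m$ even. For each $a\in\{1,\dots,m\}^p$, put in $L_{j+1}$ a point $y_a$ that, for every $i$, is below exactly $a_i$ points of $C_i$ in coordinate $i$. In a coordinate $l\neq i$, the point $y_a$ is below some point of $C_l$, hence below all of $C_i$. So exactly $a_i$ points of $C_i$ exceed $y_a$ in all $p$ coordinates. The sets
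\[
C_i'=\{y_a:a_i>m/2,\text{ and }a_l\leq m/2\text{ for all }l\neq i\}
\]
show that $L_{j+1}$ is $(m/2)^p$-spread. Thus $L_j$ is $2^{s_j}$-spread, where $s_1=3$ and $s_{j+1}=p(s_j-1)$. By induction $s_j\geq p^{j-1}+2$.

Use the coordinates as the first $p$ attributes. Let the last attribute rank earlier layers above later ones, and rank each layer in the order opposite to coordinate $1$. Then items are dominated only from earlier layers. Since $|U(y_a)\cap C_i|=a_i$, no layer after the first contains twins. With $h$ layers there are at least $2^{p^{h-1}}$ items, and Lemma \ref{l:layers} gives $\alpha(c)\leq8p+h-1$. By monotonicity, for $n\geq2$,
\begin{equation}\label{e:upd}
g_{\D_d}(n)\leq\lceil\log_p\log_2n\rceil+8p.
\end{equation}

(\emph{Lower bound}). Let $\alpha(c)=k$, fix $j<k$, and put $M=|X_j|$. For an item $y$ of rank $j$, let $\pi(y)\in\{0,\dots,M\}^d$ record how many items of $X_j$ are above $y$ in each attribute. Since $U(y)\subseteq X_j$, the vector $\pi(y)$ determines $U(y)$. So at most $k$ items of rank $j$ have the same vector.

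If $\pi(y)$ is strictly smaller than $\pi(y')$ in every coordinate, then $yPy'$, which is impossible for items of equal rank. Hence each line parallel to $(1,\dots,1)$ contains at most one of these vectors. At most $d(M+1)^p$ such lines meet the grid, since each of them contains a grid point with a zero coordinate. Therefore
\[
|X_{j+1}|+1\leq(kd+1)\,(|X_j|+1)^p.
\]
Starting from $X_0=\es$ and using $1+p+\dots+p^{k-1}\leq p^k$, we obtain $\log_2(n+1)\leq p^k\log_2(kd+1)$. Thus, for $n\geq2$,
\[
k\geq\log_p\log_2n-\log_p\log_2(kd+1).
\]
For $k=g_{\D_d}(n)$, the last term is $o(\log\log n)$ by \eqref{e:upd}. \qed

\pf{Theorem \ref{th:other}}
(i) If $P$ is empty, then $X$ is coherent. Otherwise two items related by $P$ form a coherent set. Hence $\alpha(c)\geq2$.

For equality, take $X=\{1,\dots,n\}$, let larger numbers be preferred, and let $zPy$ only if $y=z+1$, with every such pair related. If $y\geq x+2$, then $c(xy)=y$ and $c(\{x,x+1,\dots,y\})=x$. So any two nonconsecutive items clash, and $\alpha(c)=2$.

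(ii) Let $X=\{x_1,\dots,x_a,y_1,\dots,y_b\}$, with $a=\lceil n/2\rceil$ and $b=\lfloor n/2\rfloor$. Let $P_1$ consist of the pairs $x_iP_1y_j$ with $i<j$, and $P_2$ of the pairs $y_jP_2x_i$ with $j<i$. The relation $P_1$ is a semiorder, with $v(x_i)=n-i$, $v(y_j)=-j$ and $w=n$. By symmetry, so is $P_2$. Let $x_a\rhd\dots\rhd x_1\rhd y_b\rhd\dots\rhd y_1$.

For $i<i'$ we have $c(x_ix_{i'})=x_{i'}$. In the menu $x_ix_{i'}y_i$, the first round removes nothing and the second removes only $x_{i'}$, so $x_i$ is chosen.

For $2\leq j<j'$ we have $c(y_jy_{j'})=y_{j'}$. In the menu $y_1y_jy_{j'}x_j$, the first round removes $y_{j'}$ and the second removes $x_j$, so $y_j$ is chosen.

A coherent set therefore contains at most one of $x_1,\dots,x_a$, at most one of $y_2,\dots,y_b$, and possibly $y_1$. Hence $\alpha(c)\leq3$. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Au, P.\,H., and K. Kawai (2011). Sequentially rationalizable choice with transitive rationales. \emph{Games and Economic Behavior} 73, 608--614.

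Dushnik, B., and E.\,W. Miller (1941). Partially ordered sets. \emph{American Journal of Mathematics} 63, 600--610.

Dutta, R., and S. Horan (2015). Inferring rationales from choice: identification for rational shortlist methods. \emph{American Economic Journal: Microeconomics} 7, 179--201.

Fishburn, P.\,C. (1970). Intransitive indifference with unequal indifference intervals. \emph{Journal of Mathematical Psychology} 7, 144--149.

Freer, M., and H. Nosratabadi (2024). On the welfare (ir)relevance of two-stage models. arXiv:2411.08263.

Giarlotta, A., A. Petralia, and S. Watson (2022). Bounded rationality is rare. \emph{Journal of Economic Theory} 204, 105509.

Hoffmann, M., and C.\,D. T\'oth (2003). Alternating paths through disjoint line segments. \emph{Information Processing Letters} 87, 287--294.

Horan, S. (2016). A simple model of two-stage choice. \emph{Journal of Economic Theory} 162, 372--406.

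Jiang, R., K. Jiang, and M. Jiang (2021). Caterpillars and alternating paths. arXiv:2109.05630.

Kalai, G., A. Rubinstein, and R. Spiegler (2002). Rationalizing choice functions by multiple rationales. \emph{Econometrica} 70, 2481--2488.

Luce, R.\,D. (1956). Semiorders and a theory of utility discrimination. \emph{Econometrica} 24, 178--191.

Manzini, P., and M. Mariotti (2007). Sequentially rationalizable choice. \emph{American Economic Review} 97, 1824--1839.

Manzini, P., and M. Mariotti (2012). Choice by lexicographic semiorders. \emph{Theoretical Economics} 7, 1--23.

Masatlioglu, Y., D. Nakajima, and E. Ozdenoren (2020). Willpower and compromise effect. \emph{Theoretical Economics} 15, 279--317.

Petralia, A.\,E. (2026). A measure of choice irrationality based on opposite judgments. arXiv preprint, January 2026.

\endgroup
\end{document}
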